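# Sharp spectral-norm rates for multiple sparse Gaussian or nonparanormal graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract** Networks observed in $K$ contexts are often modelled by precision matrices that are sums of a shared part and an individual part. Wang, Singh and Qi (2017) stated that all $K$ matrices can then be estimated at the rate of the pooled sample, for Gaussian and nonparanormal data alike. We show that no estimator achieves this in general. We then determine the minimax spectral-norm rates, and they differ between the two families. Suppose each column has $s$ shared and $h$ individual entries, the smallest sample has size $n$, the total sample has size $N$, and $L=\log(Kp)$. The Gaussian rate is $s\sqrt{L/N}+h\sqrt{L/n}$. The nonparanormal rate has the additional term $\sqrt{s/n}$, which is caused by the unknown scales of the variables. Under explicit sample-size conditions, polynomial-time estimators attain both rates with no logarithmic loss. The results extend to $\ell_q$ sparsity, and the Gaussian rate extends to data with four moments.

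**Keywords** Graphical model · Multi-task learning · Minimax rate · Nonparanormal distribution

## List of symbols

| Symbol | Meaning |
|---|---|
| $K,\ p$ | Numbers of tasks and variables, $p\ge3$ |
| $n_k,\ n,\ N,\ \alpha_k$ | Size of sample $k$, $\min_k n_k$, $\sum_k n_k$, $n_k/N$ |
| $L,\ \lambda,\ \mu$ | $\log(Kp)$, $\sqrt{L/n}$, $\sqrt{L/N}$ |
| $s,\ h,\ d$ | Shared sparsity, individual sparsity, $s+h$ |
| $q,\ \tau$ | Sparsity exponent in $[0,1)$, and $(sn)^{-1/(2-q)}$ |
| $\Vert\cdot\Vert_2,\ \Vert\cdot\Vert_{\mathbf 1},\ \Vert\cdot\Vert_\infty$ | Spectral norm, largest absolute column sum, largest absolute entry |
| $\mathrm{clip}_a,\ \mathrm{soft}_a$ | Projection on $[-a,a]$, and $x\mapsto x-\mathrm{clip}_a(x)$ |
| $P_G,\ \circ$ | Map that zeroes the entries outside $G$, entrywise product |

## 1 Introduction

The zeros of a Gaussian precision matrix describe the conditional independences among $p$ variables. When the same variables are measured in several tissues or subjects, most interactions are expected to persist and a few to change. Wang, Singh and Qi (2017) express this as
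$$\Omega^{(k)}=\Omega_S+\Omega_I^{(k)},\qquad k=1,\dots,K,\tag{1}$$
and fit the model by a constrained $\ell_1$ program called SIMULE. Their main theorem (Theorem 4) asserts a spectral error of order $d\mu^{1-q}$ for every task. Their Theorem 6 carries this rate over to nonparanormal data.

That rate cannot hold in general, because only sample $k$ is informative about $\Omega_I^{(k)}$. This paper determines how much pooling does achieve. Three rates appear:
$$r_{\rm sep}=d\lambda^{1-q},\qquad r_G=s\mu^{1-q}+h\lambda^{1-q},\qquad r_N=s(\mu\vee\tau)^{1-q}+h\lambda^{1-q}.\tag{2}$$
They satisfy $r_G\le r_N\le r_{\rm sep}$, and $r_{\rm sep}$ is the rate of separate estimation. The contributions are as follows.

- *Sharp Gaussian rate.* The minimax spectral error of the worst task is of order $r_G$. Sample sizes may be unequal, and no bound on $\|\Omega^{(k)}\|_{\mathbf 1}$ is needed. For $q=0$, the required size of each sample is only linear in $s$.
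- *Sharp nonparanormal rate.* The minimax error is of order $r_N$. The new term $s\tau^{1-q}=(s/n^{1-q})^{1/(2-q)}$ does not decrease as tasks are added. So the equality of Gaussian and rank-based rates, familiar for one graph, fails for many graphs.
- *Cause of the gap.* The new term already appears for linear marginal transformations and a known $\Omega_S$. It disappears, for arbitrary transformations, when the latent variances are fixed at one.
- *Weaker tails.* When $\|\Omega^{(k)}\|_{\mathbf 1}$ is bounded, four moments per coordinate give the rate $r_G$, even if $p$ grows faster than every power of $n$.

## 2 Method: SPINE

### 2.1 Background: shared and individual parts

Let $\mathcal U_q(s)$ be the set of symmetric matrices with $\max_j\sum_i|a_{ij}|^q\le s$, where $0^0=0$. Fix $\kappa\ge2$ and $s,h\in[2,p]$, taken to be integers if $q=0$. We assume (1) with
$$\Omega_S\in\mathcal U_q(s),\qquad \Omega_I^{(k)}\in\mathcal U_q(h),\qquad \kappa^{-1}I\preceq\Omega^{(k)}\preceq\kappa I .$$
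The decomposition need not be unique, and the individual supports may all differ. Let $X^{(k)}$ have covariance $\Sigma^{(k)}=(\Omega^{(k)})^{-1}$ and any mean. The $K$ samples are independent, and each is i.i.d. from one of four models.

- **(G)** We observe $X^{(k)}$, which is Gaussian.
- **(F)** We observe $X^{(k)}$. Its coordinates have fourth central moments at most $M$, and $\|\Omega^{(k)}\|_{\mathbf 1}\le M$.
- **(N)** $X^{(k)}$ is Gaussian, and we observe $(f_j^{(k)}(X_j^{(k)}))_{j\le p}$ for unknown strictly increasing $f_j^{(k)}$.
- **(N0)** Model (N) holds, and every $\Sigma^{(k)}$ has unit diagonal.

The target is $\Theta^{(k)}=\Omega^{(k)}$, except in (N), where it is the inverse latent correlation matrix. Write $S^{(k)}=(\Theta^{(k)})^{-1}$. Put $r=r_N$ in (N) and $r=r_G$ otherwise, and define $\nu_*$ by $d\nu_*^{1-q}=r$. Then $\mu\le\nu_*\le\lambda$, and $\nu_*\ge\tau$ in (N).

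Unless stated otherwise, constants depend only on $q$, $\kappa$ and, in (F), on $M$. The tuning constants $A,C_1\ge1$ are fixed in the proofs.

### 2.2 Background: CLIME as a pilot

Group each sample into disjoint pairs. From a batch of $b$ pairs $(X_i,X_i')$, put $\eta_i=(X_i-X_i')/\sqrt2$ and $\hat S=b^{-1}\sum_i\eta_i\eta_i^T$.

Use $\lfloor n_k/4\rfloor$ pairs to compute the CLIME columns (Cai et al. 2011)
$$\check\theta_j^{(k)}\in\operatorname{argmin}\{\|\beta\|_1:\ \|\hat S^{(k)}\beta-e_j\|_\infty\le A\lambda\}.$$
With the radii $\delta=r_{\rm sep}$ and $\sigma=\sqrt{\delta\lambda}$, define the convex set
$$\mathcal C_k=\{H=H^T:\ \|He_j-\check\theta_j^{(k)}\|_1\le C_1\delta,\ \ \|He_j-\check\theta_j^{(k)}\|_2\le C_1\sigma\ \text{ for all }j\}.$$
For small tasks with $q=0$, Sect. 6.2 gives a joint pilot. Its radii are $\sigma=(s\mu^2+h\lambda^2)^{1/2}$ and $\delta=\sqrt d\,\sigma$.

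### 2.3 SPINE: Shared Parts by Iterated Newton Estimation

Start from any $\tilde\Theta^{(k)}\in\mathcal C_k$. Run rounds $u=U,U-1,\dots,0$, where $U=\lfloor(1-q)^{-1}\log_2(\delta/r)\rfloor$. Round $u$ has two fresh batches of $b_{k,u}=\lfloor2^{-u}n_k/16\rfloor$ pairs from task $k$. The second is used only in Sect. 3. Together with the pilot, this takes at most $n_k/2$ pairs.

Set $\ell=A2^{u/2}\lambda$ and $\nu=A2^u\nu_*$. From the first batch compute
$$Y^{(k)}=2\tilde\Theta^{(k)}-\tilde\Theta^{(k)}\hat S^{(k)}\tilde\Theta^{(k)},\qquad \bar Y=\sum_k\alpha_kY^{(k)}.\tag{3}$$
At a given position, let $y_k$ and $\bar y$ be the entries of these matrices, and let $y_{\rm med}$ be the smallest $\alpha$-weighted median of the $y_k$. The entry of $\hat\Theta^{(k)}$ is
$$\hat\theta_k=y_k+\mathrm{clip}_\ell(\hat w-y_k),\qquad \hat w=\mathrm{soft}_{2\nu}\Big(\bar y-\sum_l\alpha_l\,\mathrm{soft}_{4\ell}(y_l-y_{\rm med})\Big).\tag{4}$$
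If $u=0$, output $\hat\Theta^{(k)}$. Otherwise the next $\tilde\Theta^{(k)}$ is a point of $\mathcal C_k$ nearest to $\hat\Theta^{(k)}$ in spectral norm. If the pilot fails or some $\mathcal C_k$ is empty, output $I$.

### 2.4 Optimization and heavy tails

Every step is explicit or is a linear, second-order cone or semidefinite program of polynomial size.

In (F), we clip products before averaging them. In the pilot, the entries of $\eta_i\eta_i^T$ are clipped at $1/\lambda$. In (3), the entries of $(\tilde\Theta\eta_i)(\tilde\Theta\eta_i)^T$ are clipped at $2^{-u/2}/\lambda$ when computing $Y^{(k)}$, and at $2^{-u/2}/\mu$ when computing $\bar Y$.

## 3 Method variation: nonparanormal SPINE (NSPINE)

### 3.1 Background: what ranks identify

In (N), the latent variances cannot be read from the margins. The identifiable target is
$$\Theta^{(k)}_{ij}=c^{(k)}_{ij}\,\Omega^{(k)}_{ij},\qquad c_{ij}^{(k)}=(\Sigma^{(k)}_{ii}\Sigma^{(k)}_{jj})^{1/2}\in[\kappa^{-1},\kappa].$$
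Thus every shared edge can take a different value in every task. In all four models, $\Theta^{(k)}\in\mathcal U_q(\kappa d)$ and its eigenvalues lie in $[\kappa^{-2},\kappa^2]$.

### 3.2 A nearly unbiased correlation estimate

Let $\xi$ be the vector of signs of the difference within a pair, and let $T=\mathbb E\xi\xi^T$ be Kendall's matrix. The classical identity $S=\sin(\pi T/2)$ holds entrywise. The plug-in estimate has a bias that pooling does not reduce, so we estimate the series term by term.

Write $\sin(\pi x/2)=\sum_l a_lx^l$. For each $l\le b$, form $\lfloor b/l\rfloor$ disjoint groups of $l$ sign vectors from the batch. Multiply the vectors in each group entrywise to get a vector $\chi$, and let $\hat T_l$ be the average of the $\chi\chi^T$. In (N) and (N0), every batch uses
$$\hat S=\sum_{1\le l\le b}a_l\hat T_l.\tag{5}$$

### 3.3 NSPINE

Model (N0) needs no further change. In (N), the tasks pool the locations of the shared edges but keep their own values. Define the mask
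$$G=\Big\{(i,j):\ \Big|\sum_k\alpha_k\,\mathrm{clip}_{2\ell}(Y^{(k)}_{ij})\Big|>3\nu\Big\}.$$
Compute a second copy $Y'^{(k)}$ of (3) from the second batch, and replace (4) by
$$\hat\Theta^{(k)}=P_G\,Y'^{(k)}+P_{G^c}\,\mathrm{soft}_\ell(Y^{(k)}).\tag{6}$$

## 4 Related work

### 4.1 Single graphs

Cai, Liu and Zhou (2016) established the optimal spectral rate for one sparse precision matrix. Liu et al. (2012) and Xue and Zou (2012) showed that rank-based estimators attain Gaussian rates. Our first lower bound adapts the two-directional argument of Cai and Zhou (2012).

### 4.2 Multiple graphs

Lee and Liu (2015) obtained a faster rate for a common part by constrained $\ell_1$ minimization. Li, Cai and Li (2023) obtained Frobenius and entrywise transfer rates when $\Omega\Sigma^{(k)}-I$ is sparse and $n\gtrsim s^2\log p$. He et al. (2022) extended that method to copulas. Zhao, Ma and Kolar (2024) studied model (1) under Frobenius loss, and their rate has the same two-term form as our Frobenius bound. Bhowal et al. (2026) and Yang et al. (2027) give entrywise bounds under irrepresentability conditions.

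The closest method is that of Sun and Xia (2024). They debias, aggregate, threshold and iterate, and they prove optimality for losses that combine the errors of all tasks. SPINE follows this outline but controls the worst task. We know of no earlier matching spectral bounds for the present class, and of no earlier appearance of the term $s\tau^{1-q}$.

### 4.3 Borrowed techniques

Step (3) is the debiasing formula of Janková and van de Geer (2015). Weighted medians for sparse heterogeneity come from Huang et al. (2023). The joint pilot uses a pairwise fusion norm, as analysed for regression by Li and Li (2026).

Barber and Kolar (2018) proved that Gaussian sign vectors are sub-Gaussian by splitting off independent noise, and we use their splitting. The sine series was used by Wegkamp and Zhao (2016). Estimating a series through independent products appears in Kar and Karnick (2012). Masked covariance estimates were studied by Levina and Vershynin (2012) and Chen et al. (2012). Their bounds carry logarithmic factors, so we prove the version we need.

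## 5 Theoretical analysis

We use two sample-size conditions, in which $c_0$ is a sufficiently small constant.

- **(S1)** $r_{\rm sep}^{2-q}\le c_0\,r^q$.
- **(S2)** $q=0$ and $d(s\mu^2+h\lambda^2)\le c_0$.

For $q=0$, (S1) reads $n\gtrsim d^2L$, the range in which separate estimation is accurate. For $q>0$ it is stronger than that requirement. Condition (S2) asks only for $n\gtrsim dhL$ and $N\gtrsim dsL$. We use CLIME under (S1) and the joint pilot under (S2).

### 5.1 Theoretical analysis for basic SPINE

For a random matrix or scalar $W$, write $\|W\|_{(t)}=(\mathbb E\|W\|_2^t)^{1/t}$. Put $\phi(x)=\sqrt x+x$.

**Lemma 1** *In (G), (N) and (N0), let $\hat S$ come from $b$ pairs, let $E=\hat S-\mathbb E\hat S$, and let $t\ge2\vee\log p$.*

*(a) $\|\mathbb E\hat S-S\|_2\le Cb^{-2}$, and $\|x^TEy\|_{(t)}\le C\phi(t/b)$ for fixed unit vectors $x,y$.*

*(b) If task $k$ uses at least $\vartheta n_k$ pairs, then $\|\sum_k\alpha_kx_k^TE^{(k)}y_k\|_{(t)}\le C\phi(t/(\vartheta N))$ for fixed unit vectors $x_k,y_k$.*

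*(c) If $H$ and $G$ are fixed and symmetric, and $G$ has at most $m$ positions per row, then $\|P_G(HEH)\|_{(t)}\le C\|H\|_2^2\,\phi((m+t)/b)$.*

**Lemma 2** *Assume (S1) in any of the models, or (S2) in (G) or (N0). With probability at least $1-\frac12(Kp)^{-2}$, we have $\Theta^{(k)}\in\mathcal C_k$ for all $k$.*

**Lemma 3** *Suppose that symmetric matrices $Y^{(k)},\bar Y$ satisfy*
$$\max_k\|Y^{(k)}-\Theta^{(k)}\|_\infty\le\ell,\qquad \Big\|\bar Y-\sum_k\alpha_k\Theta^{(k)}-\bar B\Big\|_\infty\le\nu,$$
*where the columns of $\bar B$ have Euclidean norm at most $\zeta$. Put $\varrho=s\nu^{1-q}+h\ell^{1-q}+\zeta^2/\nu$.*

*(a) If $\Theta^{(k)}=\Omega^{(k)}$ for all $k$, rule (4) gives $\|\hat\Theta^{(k)}-\Theta^{(k)}\|_{\mathbf 1}\le C\varrho$ and $p^{-1}\|\hat\Theta^{(k)}-\Theta^{(k)}\|_F^2\le C(s\nu^{2-q}+h\ell^{2-q}+\zeta^2)$.*

*(b) In (N), with $\bar Y=\sum_k\alpha_kY^{(k)}$, the mask has at most $C\varrho/\nu$ positions per row, and rule (6) gives $\|P_{G^c}(\hat\Theta^{(k)}-\Theta^{(k)})\|_{\mathbf 1}\le C\varrho$.*

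**Theorem 1** *Assume (S1) in (G), (F) or (N0), or assume (S2) in (G) or (N0). With probability at least $1-(Kp)^{-2}$, every SPINE estimate is positive definite and satisfies*
$$\|\hat\Theta^{(k)}-\Omega^{(k)}\|_2\le\|\hat\Theta^{(k)}-\Omega^{(k)}\|_{\mathbf 1}\le Cr_G,$$
$$\|\hat\Theta^{(k)}-\Omega^{(k)}\|_\infty\le C\lambda,\qquad \frac1p\|\hat\Theta^{(k)}-\Omega^{(k)}\|_F^2\le C(s\mu^{2-q}+h\lambda^{2-q}).$$

### 5.2 Theoretical analysis for NSPINE

**Theorem 2** *Assume (S1) in (N). With probability at least $1-(Kp)^{-2}$, every NSPINE estimate is positive definite and satisfies*
$$\|\hat\Theta^{(k)}-\Theta^{(k)}\|_2\le Cr_N,\qquad \|\hat\Theta^{(k)}-\Theta^{(k)}\|_\infty\le C\lambda .$$

### 5.3 Optimality and the limits of pooling

**Theorem 3** *Fix $\epsilon\in(0,1/2)$. Suppose $r\le1$, $K\le p^{1/\epsilon}$, $d\mu^{-q}\le p^{1/2-\epsilon}$ and $p\ge p_0(q,\epsilon)$. In (G), in (F) with $M\ge12$, and in (N),*
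$$\inf_{\hat\Theta}\ \sup\ \mathbb P\Big(\max_k\|\hat\Theta^{(k)}-\Theta^{(k)}\|_2\ge c(q,\epsilon)\,r\Big)\ge\frac14 .$$
*Here the supremum runs over the model. In (N), it may be restricted to linear $f_j^{(k)}$.*

When the conditions of the upper and lower bounds both hold, the minimax rates are therefore $r_G$ and $r_N$. The pooled rate $d\mu^{1-q}$ is attainable in (G) exactly when $h/d\lesssim(n/N)^{(1-q)/2}$. In (N), one needs $s\tau^{1-q}\lesssim d\mu^{1-q}$ as well.

For example, take $q=0$, $h=2$, equal sample sizes, $K=s^2$, $s\ge L$ and $n\gtrsim s^2L$.

| Setting | Optimal spectral error |
|---|---|
| Each task alone | $s\sqrt{L/n}$ |
| Joint, nonparanormal | $\sqrt{s/n}$ |
| Joint, Gaussian | $\sqrt{L/n}$ |

The gap does not come from the change of target. The map from $\Omega$ to the inverse correlation matrix is Lipschitz in spectral norm on well-conditioned matrices. So in (G) that matrix is also estimable at rate $r_G$.

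Theorem 3 also refutes the spectral bounds in Theorem 4 of Wang et al. (2017). Take $q=0$, $s=h=2$ and $K=n_k=p\to\infty$. The Gaussian instances in Sect. 6.5 meet their hypotheses with bounded constants, yet force an error $\sqrt K$ times the order they state. Their proof treats the block-diagonal sample covariance as an average of $N$ identically distributed terms, although block $k$ contains only $n_k$ observations.

## 6 Proof of theorems

### 6.1 Lemma 1

We use two published results besides standard Gaussian concentration and Bernstein's inequality.

- (Pisier 1986, Theorem 2.2.) Let $g,g'$ be independent standard Gaussian vectors, $F$ a smooth integrable vector-valued map, and $\Psi$ convex. Then $\mathbb E\Psi(F(g)-\mathbb EF(g))\le\mathbb E\Psi(\frac\pi2DF(g)g')$.
- (Bandeira and van Handel 2016, Theorem 3.1.) If $\Xi$ has independent standard Gaussian entries and $G$ is as in (c), then $\mathbb E\|P_G\Xi\|_2\le C\sqrt{m+\log p}$. By concentration, $\|P_G\Xi\|_{(t)}\le C\sqrt{m+t}$.

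*Step 1: smooth vectors.* Let $\eta_i=F(g_i)$, $i\le b$, be i.i.d. and centred, with $F$ smooth and $\Lambda$-Lipschitz. These vectors are $\Lambda$-sub-Gaussian. For $W=b^{-1}\sum_i\eta_i\eta_i^T-\mathbb E\eta_1\eta_1^T$, we claim
$$\|P_GW\|_{(t)}\le C\Lambda^2\phi((m+t)/b).\tag{7}$$
Pisier's inequality bounds the left side by $\pi\|V\|_{(t)}$, where $V=b^{-1}P_G\sum_i(DF(g_i)g_i')\eta_i^T$.

Let $R$ be the largest spectral norm of the $p$ submatrices of $(\eta_1,\dots,\eta_b)$ whose coordinates are selected by a row of $G$. Given the $g_i$, the matrix $V$ is centred Gaussian. For $Q$ supported on $G$,
$$\operatorname{Var}\langle V,Q\rangle\le\frac{\Lambda^2}{b^2}\sum_i\|Q\eta_i\|_2^2\le\frac{\Lambda^2R^2}{b^2}\|Q\|_F^2 .$$
Hence $(\Lambda R/b)P_G\Xi$ is conditionally distributed as $V$ plus an independent centred Gaussian matrix. Jensen's inequality gives $\|V\|_{(t)}\le C\Lambda b^{-1}\|R\|_{(t)}\sqrt{m+t}$. A net argument for each submatrix, together with $p^{1/t}\le e$, gives $\|R\|_{(t)}\le C\Lambda\sqrt{b+m+t}$. This proves (7).

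In (G), part (c) is (7) applied to $H\eta_i$. Parts (a) and (b) are Bernstein's inequality.

*Step 2: products of signs.* Since $S\succeq\kappa^{-2}I$, we can write $\xi=\operatorname{sign}(z+g)$ with independent $z\sim N(0,\kappa^2S-I)$ and $g\sim N(0,I)$. Put $\psi(x)=\mathbb E\operatorname{sign}(x+g_1)$. Then $\psi'(x)=\operatorname{Cov}(g_1,\operatorname{sign}(x+g_1))$, so $\psi'^2\le1-\psi^2$.

Let $\chi$ be a product of $l$ independent sign vectors. Given $z^1,\dots,z^l$, its coordinates are independent, with means $\bar\chi_j=\prod_i\psi(z^i_j)$. The map $x\mapsto\prod_i\psi(x_i)$ has squared gradient norm at most
$$\sum_i(1-\psi(x_i)^2)\prod_{i'\ne i}\psi(x_{i'})^2\le1 .$$
The last inequality holds because the sum is the probability of exactly one failure in independent trials. So, with a new standard Gaussian vector $g'$, the vector $\eta=\bar\chi+\sqrt{2\pi}\,g'$ is as in Step 1. Its constant is $\Lambda=\kappa^2+\sqrt{2\pi}$ for every $l$.

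A centred variable in $[-2,2]$ is dominated in convex order by a uniform variable on $\{-2,2\}$, and hence by $N(0,2\pi)$. Replace the coordinates one at a time, conditionally on the $z$'s. This gives
$$\mathbb E\Psi(\chi_1,\chi_2,\dots)\le\mathbb E\Psi(\eta_1,\eta_2,\dots)\tag{8}$$
for independent copies, whenever $\Psi$ is convex in each scalar coordinate separately. In particular, $\chi$ is $\Lambda$-sub-Gaussian and $\|T^{\circ l}\|_2=\|\mathbb E\chi\chi^T\|_2\le\Lambda^2$.

The matrix $\hat T_l-T^{\circ l}$ has zero diagonal, and its off-diagonal part is affine in each scalar coordinate. Also $\mathbb E\eta\eta^T$ equals $T^{\circ l}$ off the diagonal. So (8) gives
$$\|P_G(H(\hat T_l-T^{\circ l})H)\|_{(t)}\le\|P_G(H(W-\operatorname{diag}W)H)\|_{(t)},$$
where $W$ is built from $\lfloor b/l\rfloor\ge b/(2l)$ copies of $\eta$. Now $\operatorname{diag}W$ is the average of $DWD$ over diagonal sign matrices $D$. Applying (7) to $H\eta$ and $HD\eta$ bounds the right side by $Cl\|H\|_2^2\phi((m+t)/b)$.

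*Step 3: summation.* For each $l$, Bernstein's inequality gives the bounds in (a) and (b) for $\hat T_l-T^{\circ l}$, with an extra factor $Cl$. In (b), tasks with fewer than $l$ pairs contribute zero. Since $\sum_l l|a_l|<\infty$, Minkowski's inequality gives all three moment bounds for (5). The bias has norm at most $\Lambda^2\sum_{l>b}|a_l|\le Cb^{-2}$. □

We will apply Lemma 1 with $t=C_0L$ for a large constant $C_0$, through $\mathbb P(\|W\|_2>e\|W\|_{(t)})\le e^{-t}$.

In (F) we use the following substitute. Let $V_i$ be independent with $\mathbb EV_i^2\le C$, and let weights $0\le w_i\le Ca^2/L$ sum to one. With probability at least $1-2e^{-t}$,
$$\Big|\sum_iw_i\big(\mathrm{clip}_{1/a}(V_i)-\mathbb EV_i\big)\Big|\le C'a.\tag{9}$$
Indeed, clipping moves each mean by at most $a\,\mathbb EV_i^2$, and Bernstein's inequality bounds the fluctuation.

### 6.2 Lemma 2

*The CLIME pilot.* For large $A$, with the required probability, $\|\hat S-S\|_\infty$ and $\|\hat S\Theta-I\|_\infty$ are at most $A\lambda$ in every task. This follows from Lemma 1, or in (F) from (9) and $\|\Theta\|_{\mathbf 1}\le M$. So each true column $\theta$ is feasible.

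Let $v=\check\theta-\theta$ and $J=\{i:|\theta_i|>\lambda\}$. Then $|J|\le\kappa\delta/\lambda$ and $\|\theta_{J^c}\|_1\le\kappa\delta$. Optimality and feasibility give
$$\|v\|_1\le2\sqrt{\kappa\delta/\lambda}\,\|v\|_2+2\kappa\delta,\qquad \kappa^{-2}\|v\|_2^2\le v^TSv\le A\lambda(2\|v\|_1+\|v\|_1^2).$$
Thus $\|v\|_1^2\le C\delta(\|v\|_1+\|v\|_1^2)+C\delta^2$. By (S1), $\delta^{2-2q}\le c_0$, so $\delta$ is small. It follows that $\|v\|_1\le C\delta$, and then $\|v\|_2^2\le C\delta\lambda$.

*The joint pilot.* Under (S2), $\sqrt d\lambda\le\delta\le\sqrt{c_0}$. Put $\mu'=\sigma/\sqrt d$, which is at least $\mu\vee\lambda^2$, and define the norm $[x]=\|x\|_2+\|x\|_1/\sqrt d$. Fix a column $j$, with true values $\theta_k$. First minimize
$$\mathcal N(\beta)=\mu'\sum_k\alpha_k\|\beta_k\|_1+\lambda\sum_{k,l}\alpha_k\alpha_l\|\beta_k-\beta_l\|_1$$
subject to
$$\|\hat S^{(k)}\beta_k-e_j\|_\infty\le A\lambda,\qquad \Big\|\sum_k\alpha_k\hat S^{(k)}\beta_k-e_j\Big\|_\infty\le A\mu',\qquad \|\beta_k\|_1\le\kappa\sqrt d .$$
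By Lemma 1, with the required probability the truth is feasible for every $j$, and
$$|x^T(\hat S^{(k)}-S^{(k)})y|\le C\sqrt d\,\lambda\,[x][y]\quad\text{for all }x,y,k.\tag{10}$$
To obtain (10), use $t=CdL$ on a $1/4$-net of the $d$-sparse unit vectors. Then split a general $x$ into blocks of $d$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $[x]$.

Let $v_k=\hat\beta_k-\theta_k$, $\bar v=\sum_k\alpha_kv_k$ and $V^2=\sum_k\alpha_k\|v_k\|_2^2$. Each $\theta_k$ is $d$-sparse and each $\theta_k-\theta_l$ is $2h$-sparse. So optimality gives $\mathcal N(v)\le C\sigma V$, and therefore
$$\|\bar v\|_1\le C\sqrt d\,V,\qquad \lambda\sum_k\alpha_k\|v_k-\bar v\|_1\le C\sigma V .$$
Split $v_k=\bar v+(v_k-\bar v)$. The constraints, which also imply $\|v_k-\bar v\|_1\le4\kappa\sqrt d$, yield
$$\sum_k\alpha_kv_k^T\hat S^{(k)}v_k\le C\sigma V,\qquad \sum_k\alpha_k[v_k]^2\le CV^2+\frac{C\sigma V}{\sqrt d\,\lambda}.$$
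By (10), $V^2\le C\sigma V+C\delta V^2$, so $V\le C\sigma$.

We now pass from the average to each task. Let $w_l$ keep the $d$ largest entries of $\hat\beta_l$ in absolute value. Then $[w_l-\theta_l]\le C\|v_l\|_2$. By Markov's inequality, $[w_l-\theta_l]\le C'\sigma$ for a set of tasks $l$ of weight at least $3/4$. Call these tasks good.

For each $k,l$, minimize $\|\gamma\|_1$ over $(\gamma,x)$ subject to
$$[x]\le C'\sigma,\qquad\|\hat S^{(k)}(w_l+x+\gamma)-e_j\|_\infty\le A\lambda .$$
Set $\beta_{kl}=w_l+\hat x+\hat\gamma$, or $0$ if the program is infeasible.

For good $l$, the pair $(\theta_k-\theta_l,\theta_l-w_l)$ is feasible. Hence $\beta_{kl}-\theta_k=y+x'$, with $\|y\|_1\le2\sqrt{2h}\|y\|_2$ and $[x']\le2C'\sigma$. Moreover,
$$y^T\hat S^{(k)}(y+x')\le2A\lambda\|y\|_1\le C\sigma\|y\|_2 .$$
By (10), $\|y\|_2\le C\sigma$, so $[\beta_{kl}-\theta_k]\le C''\sigma$.

Finally, let $\check\theta_j^{(k)}$ minimize $\sum_l\alpha_l[\,\cdot-\beta_{kl}]$. The good tasks have weight at least $3/4$, so comparison with $\theta_k$ gives $[\check\theta_j^{(k)}-\theta_k]\le3C''\sigma$. This yields both radii. □

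### 6.3 Lemma 3

Fix a position. Let $w,\gamma_k,\theta_k,\beta$ be the entries of $\Omega_S,\Omega_I^{(k)},\Theta^{(k)},\bar B$ there. Put
$$\bar\gamma=\sum_k\alpha_k(|\gamma_k|\wedge\ell),\qquad\beta^*=|\beta|\,1\{|\beta|>\nu\}.$$
Then $|\bar y-\sum_k\alpha_k\theta_k|\le2\nu+\beta^*$. Summing over a column, for $a>0$ and $i\in\{1,2\}$,
$$\sum(|w|\wedge a)^i\le sa^{i-q},\qquad \sum(|\gamma_k|\wedge a)^i\le ha^{i-q},\qquad \sum\bar\gamma^{\,i}\le h\ell^{i-q},\qquad \sum(\beta^*)^i\le\zeta^2\nu^{i-2}.\tag{11}$$
We also use that $|\mathrm{soft}_a(x+z)-x|\le|x|\wedge2a$ whenever $|z|\le a$.

*(a)* The value $\hat\theta_k$ is the projection of $\hat w$ on an interval of length $2\ell$ that contains $\theta_k$. So $|\hat\theta_k-\theta_k|\le2\ell\wedge|\hat w-\theta_k|$. If $\bar\gamma\ge\ell/2$, this is at most $4\bar\gamma$.

Otherwise, the tasks with $|\gamma_k|\le\ell$ have weight above $1/2$, so $|y_{\rm med}-w|\le2\ell$. For those tasks, $\mathrm{soft}_{4\ell}(y_k-y_{\rm med})=0$. For the others, this quantity is within $7\ell$ of $\gamma_k$. The argument of $\mathrm{soft}_{2\nu}$ in (4) is therefore within $2\nu+\beta^*+7\bar\gamma$ of $w$.

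Soft thresholding is 1-Lipschitz, so in both cases
$$|\hat\theta_k-\theta_k|\le(|\gamma_k|\wedge2\ell)+(|w|\wedge4\nu)+\beta^*+7\bar\gamma .$$
Now apply (11).

*(b)* Write $\theta_k=c_k(w+\gamma_k)$ and $z_k=y_k-\theta_k$. The map $F_k(x)=\mathrm{clip}_{2\ell}(x+z_k)-z_k$ is the projection on an interval of length $4\ell$ that contains $[-\ell,\ell]$.

Put $a=|w|\wedge\ell$. Every $F_k(c_kw)$ has the sign of $w$ and magnitude in $[a/\kappa,3\kappa a]$. Also $|F_k(\theta_k)-F_k(c_kw)|\le4\kappa(|\gamma_k|\wedge\ell)$. The statistic that defines $G$ is $x=\sum_k\alpha_k(F_k(\theta_k)+z_k)$, so
$$a/\kappa-2\nu-\beta^*-4\kappa\bar\gamma\le|x|\le3\kappa a+2\nu+\beta^*+4\kappa\bar\gamma .$$

On $G$, the upper bound gives $\nu\le3\kappa(|w|\wedge\nu)+\beta^*+4\kappa\bar\gamma$. Summing with (11) bounds the number of positions by $C\varrho/\nu$.

Off $G$, the lower bound gives $a\le(|w|\wedge5\kappa\nu)+\kappa\beta^*+4\kappa^2\bar\gamma$. There the error is at most $|\theta_k|\wedge2\ell\le2\kappa\big(a+(|\gamma_k|\wedge\ell)\big)$. Apply (11) again. □

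### 6.4 Theorems 1 and 2

*Parameters.* For either pilot,
$$r\le\delta\le r_{\rm sep},\qquad\lambda^2\le\sigma^2\le\delta\lambda .$$
Put $\epsilon_0=\sigma^2r/\nu_*$. It equals $(r_{\rm sep}^{2-q}/r^q)^{1/(1-q)}$ for CLIME and $d\sigma^2$ for the joint pilot. So $\delta$ and $\epsilon_0$ are as small as we wish when $c_0$ is small.

Since $r\ge\lambda^{1-q}$, we have $2^U\le\delta/\lambda$ and $2^U\le d^{1/(1-q)}$. The first bound gives, in every round,
$$b_{k,u}\ge2^{-u}n_k/32\ge\sqrt n\vee L,\qquad\ell\le1 .$$
The second gives $U\le C\log p$.

Work on the event of Lemma 2, and write $\Delta=\tilde\Theta-\Theta$ for any task. Both matrices belong to $\mathcal C_k$, so
$$\|\Delta\|_2\le\|\Delta\|_{\mathbf 1}\le2C_1\delta\le1,\qquad\max_j\|\Delta e_j\|_2\le2C_1\sigma.\tag{12}$$

Let $\rho_u=2^{u(1-q)}r$. We prove by downward induction that, on entering round $u$, every task has $\|\Delta\|_2\le C_*\rho_{u+1}$. The constant $C_*\ge2C_1$ is chosen below. For $u=U$, the claim follows from (12) and $\rho_{U+1}\ge\delta$.

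*Bias.* Condition on all earlier batches. Expanding (3) gives
$$Y-\Theta=B-\tilde\Theta E\tilde\Theta,\qquad B=-\Delta S\Delta-\tilde\Theta(\mathbb E\hat S-S)\tilde\Theta .$$
The same identity, with the same $B$, holds for $Y'$. By (12) and Lemma 1(a), $\|B\|_\infty\le C(\sigma^2+1/n)\le\lambda$. Since $1/n\le r\sigma$, the columns of $B$ have norm at most
$$\zeta=CC_*\rho_u\sigma .$$
The same bound holds for $\bar B=\sum_k\alpha_kB^{(k)}$.

*Noise.* We have $\|\tilde\Theta\|_2\le\kappa^2+1$. By Lemma 1(a) and (b), the entries of $Y-\Theta-B$ and $Y'-\Theta-B$ are at most $C2^{u/2}\lambda$. The entries of $\bar Y-\sum_k\alpha_k\Theta^{(k)}-\bar B$ are at most $C2^{u/2}\mu$.

In (F), the same bounds follow from (9), with $B=-\Delta S\Delta$. Indeed, $\|\tilde\Theta\|_{\mathbf 1}\le M+1$ bounds the fourth moments of the coordinates of $\tilde\Theta\eta_i$.

These noise constants do not depend on $A$ or $C_1$. So the hypotheses of Lemma 3 hold for large $A$. Moreover,
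$$\zeta^2/\nu\le CC_*^2\epsilon_0\rho_u,\qquad\text{and hence}\qquad\varrho\le C(1+C_*^2\epsilon_0)\rho_u .$$

*Error after the round.* For SPINE, Lemma 3(a) bounds the error by $C\varrho$.

For NSPINE, Lemma 3(b) gives this bound off the mask. On the mask, the error is $P_GB-P_G(\tilde\Theta E'\tilde\Theta)$. Let $m\le C\varrho/\nu$ be the largest row size of $G$. Then
$$\|P_GB\|_2\le\|P_GB\|_{\mathbf 1}\le\sqrt m\,\zeta\le m\nu+\zeta^2/\nu\le C\varrho .$$
Next, $\nu_*\ge\tau$ and $1/(n\tau)=s\tau^{1-q}\le r$, so
$$\frac m{b_{k,u}}\le\frac{C\varrho}{n\nu_*}\le C\varrho r .$$
The second batch is independent of $G$. Lemma 1(c) therefore gives
$$\|P_G(\tilde\Theta E'\tilde\Theta)\|_2\le C(\sqrt{\varrho r}+\varrho r+\ell)\le C(\varrho+r).$$

For both methods, then,
$$\|\hat\Theta^{(k)}-\Theta^{(k)}\|_2\le C_2(1+C_*^2\epsilon_0)\rho_u,$$
where $C_2$ does not depend on $C_*$. Projection on a set containing $\Theta^{(k)}$ at most doubles the error. Choose $C_*=\max(2C_1,4C_2)$, and then $c_0$ so small that $C_*^2\epsilon_0\le1$. This closes the induction.

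We have used $O(Kp^2\log p)$ noise bounds, each failing with conditional probability at most $2e^{-C_0L}$. For large $C_0$, their total failure probability is at most $\frac12(Kp)^{-2}$.

*The last round.* At $u=0$, the spectral error is at most $Cr$, and for SPINE so is the $\|\cdot\|_{\mathbf 1}$ error. For small $c_0$ we have $Cr<\kappa^{-2}$, which gives positive definiteness. Both rules have entrywise error at most $2\ell=2A\lambda$.

Finally, $\zeta^2\le Cr\nu_*=Cd\nu_*^{2-q}$. Convexity of $x\mapsto x^{(2-q)/(1-q)}$ gives $d\nu_*^{2-q}\le s\mu^{2-q}+h\lambda^{2-q}$ when $r=r_G$. Lemma 3(a) now yields the Frobenius bound. □

### 6.5 Theorem 3

Assume $n_1=n$, and write $\Theta=\Theta^{(1)}$. It suffices to obtain each term of $r$ separately. Below, $c$ is a small constant depending on $q$ and $\epsilon$.

*Step 1: an Assouad reduction.* Suppose a prior contains uniform signs $\varepsilon_i$, $i\in I_1$. Suppose also that there are a set $I_2$ with $|I_2|=|I_1|$ and numbers $x_*$ and $\omega>0$ such that, for each $i\in I_1$:

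1. $\varepsilon_i(\sum_{j\in I_2}\Theta_{ij}-x_*)\ge\omega$ always;
2. the laws of the data given $\varepsilon_i=1$ and given $\varepsilon_i=-1$ are within $1/4$ in total variation.

Estimate $\varepsilon_i$ by the sign of $\sum_{j\in I_2}\hat\Theta_{ij}-x_*$. The fraction $F$ of wrong signs has mean at least $3/8$, so $\mathbb P(F\ge1/8)\ge1/4$. Applying $\hat\Theta-\Theta$ to $1_{I_2}$ shows that $\|\hat\Theta-\Theta\|_2\ge\omega\sqrt F$. Hence the error is at least $\omega/\sqrt8$ with probability at least $1/4$.

*Step 2: the terms $s\mu^{1-q}$ and $h\lambda^{1-q}$.* Let $(s_*,n_*)$ be $(s,N)$ or $(h,n)$, and put
$$a=c\sqrt{L/n_*},\qquad m=\lfloor s_*a^{-q}/2\rfloor\ge1,\qquad P=\lfloor p/2\rfloor .$$
Then $s_*a^{1-q}/4\le ma\le c^{1-q}$ and $m\le c^{-q}p^{1/2-\epsilon}$.

Draw $Z$ uniformly from the $P\times P$ zero-one matrices with row sums $m$ and column sums at most $2m$. Draw independent uniform signs $\varepsilon_i$, and set
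$$\Gamma=a\begin{pmatrix}0&\operatorname{diag}(\varepsilon)Z\\ Z^T\operatorname{diag}(\varepsilon)&0\end{pmatrix},$$
padded with zeros if $p$ is odd. In the first case, take $\Omega_S=\Gamma$ and every $\Omega_I^{(k)}=I$. In the second, take $\Omega_S=I$, $\Omega_I^{(1)}=\Gamma$, and the other individual parts zero.

The data are centred Gaussian, and $n_*$ observations depend on $\Gamma$. For small $c$, these instances belong to (G), (F) and (N). Condition 1 holds with $x_*=0$ and $\omega=ma$. In (N), this uses $\Sigma_{ii}\ge1/\Omega_{ii}=1$.

For condition 2, take $i=1$ and fix all other rows and signs. The support $J$ of row 1 is a uniform $m$-subset of the columns that are not yet full. There are at least $P/2$ such columns.

Let $\Omega'$ be $I+\Gamma$ without its first row and column. The block of $\Omega'^{-1}$ indexed by the columns of $Z$ is $Q=(I-a^2Z'^TZ')^{-1}$, where $Z'$ omits row 1. Its Neumann series shows that $Q$ has nonnegative entries and row sums at most 2. Hence
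$$z_{JJ'}:=a^21_J^TQ1_{J'}\in[0,2ma^2]\subset[0,1/20].$$

Sort the supports into bins of width $1/(10\sqrt{n_*})$ according to $z_{JJ}$. There are at most $1+\sqrt L$ bins. For a bin with left endpoint $1-\beta$, use the reference precision matrix $\operatorname{diag}(\beta,\Omega')$, with Gaussian density $p_0$.

Fix $\varepsilon_1$. For $J,J'$ in the bin, let $x,x'$ be the distances of $z_{JJ},z_{J'J'}$ from the left endpoint. The Gaussian integral and the Schur complement formula give
$$\Big(\int\frac{p_Jp_{J'}}{p_0}\Big)^2=\frac{(\beta-x)(\beta-x')}{\beta(\beta-x-x'-2z_{JJ'})}\le1+2xx'+4z_{JJ'} .$$
For $n_*$ observations, the integral is therefore at most $\exp(0.01+2n_*z_{JJ'})$.

Put $\upsilon=\mathbb Ee^{2n_*z_{JJ'}}-1$ for independent uniform $J,J'$. Since $z_{JJ'}\ge0$, the mixture over a bin of probability $w$ has $\chi^2$-divergence at most $e^{0.01}(1+\upsilon/w^2)-1$ from its reference law. This holds for either sign. Summing over bins bounds the total variation in condition 2 by
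$$0.11+2(1+\sqrt L)\sqrt\upsilon .$$

It remains to bound $\upsilon$. The vector $Q1_{J'}$ has entries in $[0,2]$ and sum at most $2m$. The mean of a convex function of a sum sampled without replacement is at most its mean with replacement (Hoeffding 1963, Theorem 4). Using $e^{\theta v}\le1+\frac v2e^{2\theta}$ for $v\in[0,2]$, we get
$$1+\upsilon\le\Big(1+\frac{2m}Pe^{4c^2L}\Big)^m .$$
Choose $c$ so that $e^{4c^2L}\le p^\epsilon$, which is possible because $L\le(1+1/\epsilon)\log p$. Then $\upsilon=O(p^{-\epsilon})$, and the total variation is at most $1/4$ for large $p$. Averaging over the fixed rows and signs preserves this bound.

*Step 3: the term $s\tau^{1-q}$ in (N).* We may assume $\tau\ge\mu$. Put $a=c\tau$ and $m=\lfloor sa^{-q}/2\rfloor\ge1$. Then $2ma\le c^{1-q}$, and $2m\le p$ for large $p$.

Take disjoint sets $I_1,I_2$ of size $m$. Let $\Omega_S$ equal $a$ on $(I_1\cup I_2)^2$ and zero elsewhere. Draw independent uniform signs $\varepsilon_i$, $i\in I_1$. Let $D$ be diagonal, with $D_{ii}=5/4$ if $i\in I_1$ and $\varepsilon_i=-1$, and $D_{ii}=1$ otherwise. Set $\Omega_I^{(1)}=D^2$ and $\Omega_I^{(k)}=I$ for $k>1$. For small $c$, all eigenvalues lie in $[1,2]$, so this is an admissible family.

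In task 1, we observe the linearly transformed vector $DX^{(1)}$. Its precision matrix is
$$I+avv^T,\qquad v=D^{-1}1_{I_1\cup I_2}.$$
Its variances are $1-av_i^2/(1+a\|v\|_2^2)\in[1-a,1]$. Hence, for $i\in I_1$,
$$(1-a)\,ma\,v_i\le\sum_{j\in I_2}\Theta_{ij}\le ma\,v_i,\qquad v_i\in\{1,4/5\}.$$
For $a\le1/10$, condition 1 holds with $x_*=0.85\,ma$ and $\omega=ma/20$.

Flipping one sign changes at most $4m$ entries of $avv^T$, each by at most $a$. For precision matrices $H,H'\succeq I$, the Kullback–Leibler divergence between the centred Gaussian laws is at most $\frac12\|H-H'\|_F^2$. The other tasks do not depend on the signs. So the divergence for the whole data set is at most
$$2nma^2\le nsa^{2-q}=c^{2-q}.$$
Pinsker's inequality gives condition 2. Since $ma\ge c^{1-q}s\tau^{1-q}/4$, Step 1 completes the proof. □

## 7 Conclusions

In spectral norm, pooling reduces the cost of the shared edges and leaves the cost of the individual edges unchanged. For Gaussian data, the shared edges are learned at the noise level $\mu$ of the total sample. When each task has unknown scales, that level cannot fall below $\tau$.

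The upper bounds assume bounded eigenvalues, and their tuning uses $s,h,q,\kappa$ and, in (F), $M$. Optimality is proved for the spectral norm only. The lower bound does not need (S1) or (S2), and we leave open whether it is attained without them.
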